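# Robust Model-Free Variable Selection: Uniqueness of the Mean and the Exact Detection Threshold of the Mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust model-free variable selection replaces the conditional mean by a mode, a median or another robust location, and lets the noise depend arbitrarily on the inputs. We determine what this replacement costs, even when the input distribution is known. First, among all translation-equivariant location functionals, the mean is, up to an additive constant, the only one whose active variables can be selected consistently without restricting the regression function. Second, when false selections must be controlled, every variable obeys a zero–one law. Either it can be found with probability tending to one, or no procedure selects it with probability above the nominal level at any sample size. Third, we locate this boundary exactly for the mode and the median. Under standard Gaussian noise, modal regression can detect a variable if and only if it moves the regression function by more than $3.076\ldots$, whereas under exponential noise the threshold is zero. Among affine-equivariant functionals with breakdown point $1/2$, the median has the smallest threshold. We also show that the self-calibration assumption of kernel modal regression holds only in finite dimension and is unnecessary for pointwise consistency.

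**Keywords:** modal regression; model-free variable selection; selection consistency; breakdown point; excess mass

**MSC:** 62G10; 62G35; 62G08

## 1. Introduction

Variable selection is usually studied under a linear or additive model. Model-free methods drop this structure and call a variable active if the regression function depends on it in any way. For the conditional mean there is a mature theory. Gradients of kernel estimators recover the active set [2,3], and minimax signal strengths are known [4]. If the input distribution is known, inference on relevance needs no smoothness at all [5,6].

Since the mean is sensitive to outliers and heavy tails, it is natural to seek the same theory for a robust target. Significance tests for quantiles were developed under smoothness conditions in [7]. Building on the learning theory of modal regression [8], Guo et al. [1] proposed robust gradient-based variable selection (RGVS), which targets the conditional mode in a reproducing kernel Hilbert space (RKHS). Their consistency theorem rests on a self-calibration assumption whose validity they left open. Behind this lies a more basic question: to what extent can variable selection be both robust and model-free?

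The closest impossibility results have other causes. Bahadur and Savage [9] exploit uncontrolled tails, which robust functionals are designed to withstand. The hardness theorem of Shah and Peters [10] needs an unknown input distribution. Barber [11] and Medarametla and Candès [12] bound the width of distribution-free intervals for a regression value. None of these results prevents the detection of a linear effect with independent uniform inputs and Gaussian noise. We show that a robust target can. Table 1 compares the settings.

**Table 1.** Related results on model-free inference.

| | [4] | [10] | [12] | RGVS [1] | This paper |
|---|---|---|---|---|---|
| Target | mean | independence | median | mode | any location |
| Smoothness | known bound | none | none | RKHS | none, or RKHS |
| Conclusion | minimax rates | no power | interval width | consistency, given self-calibration | characterization, exact thresholds |

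The contributions are as follows.

- A consistent model-free selector exists for a translation-equivariant functional if and only if it is the mean plus a constant (Theorem 2). No continuity or monotonicity is assumed.
- Under error control, each variable is either detectable or invisible (Theorem 1). We compute the boundary for the mode at every log-concave noise (Theorem 3), and for the median at every unimodal noise. A positive breakdown point always forces a positive threshold (Theorem 4).
- The modal barrier persists when the regression function is known to have bounded gradient norms and $O(\log n)$ active variables (Theorem 5).
- We answer the self-calibration question of [1] (Proposition 1).

Section 2 formulates the problem and Section 3 proves the main results. Section 4 gives a selector attaining the boundary, Section 5 evaluates the thresholds, and Section 6 concludes.

## 2. Model-Free Variable Selection in Robust Regression

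Let $\mathcal X=[0,1]^p$ with $p\ge2$, and let the input law $\rho_{\mathcal X}$ be known and have a positive density. We observe $n$ independent pairs $(x_i,y_i)$ from

$$Y=f^*(X)+\epsilon ,\tag{1}$$

where $f^*$ is measurable and, given $X=x$, the noise has a density $q_x$ in a **noise class** $\mathcal Q$. All conditional densities are jointly measurable. The class $\mathcal Q$ specifies the target: it may consist of densities with mean, median or mode zero.

Write $x_{-j}$ for $x$ without its $j$-th coordinate. The active set $\mathcal S^*$ consists of those $j$ for which $f^*$ is not almost everywhere a function of $x_{-j}$. For $f^*\in C^1$ this means $\|\partial_jf^*\|_2>0$.

### 2.1. Variable Selection Based on Kernel Modal Regression

In [1], each $q_x$ has a unique global mode at zero and $\|q_x''\|_\infty\le M$. The function $f^*$ lies in the RKHS $\mathcal H_K$ of a bounded continuous kernel. For a symmetric, bounded, Lipschitz density $\phi$ with finite variance, put

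$$\mathcal R(f)=\mathbb E\,q_X\big(f(X)-f^*(X)\big),\qquad \mathcal R^\sigma(f)=\mathbb E\,\frac1\sigma\phi\Big(\frac{Y-f(X)}\sigma\Big),$$

and let $\mathcal R^\sigma_{\mathbf z}$ be the empirical version of $\mathcal R^\sigma$. Self-calibration is the inequality

$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)\ge C_1\|f-f^*\|_K^2,\qquad C_1>0.\tag{2}$$

**Proposition 1.** *In this setting:*

*(a) If (2) holds in a neighborhood of $f^*$, then $\dim\mathcal H_K<\infty$.*

*(b) Let $\sigma=n^{-1/8}$ and $\mathcal B=\{f:\|f\|_K\le\log n\}$. Select $j$ when restricting $\mathcal B$ to functions of $x_{-j}$ lowers the supremum of $\mathcal R^\sigma_{\mathbf z}$ by more than $n^{-1/5}$. Without assuming (2), the selected set equals $\mathcal S^*$ with probability tending to one.*

**Proof.** (a) Adding (2) at $f^*\pm g$ gives $2C_1\|g\|_K^2\le M\|g\|_2^2$ for small $g$, and hence for all $g$. An orthonormal system $e_1,\dots,e_d$ satisfies $\sum_i e_i(x)^2\le K(x,x)$. Thus $2C_1d\le M\sup_xK(x,x)$.

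(b) Taylor's formula gives $|\mathcal R^\sigma-\mathcal R|=O(\sigma^2)$. The loss is $O(\sigma^{-2})$-Lipschitz, so symmetrization and contraction give
$$\sup_{\mathcal B}|\mathcal R^\sigma_{\mathbf z}-\mathcal R|=O_P(n^{-1/4}\log n).$$
Eventually $\mathcal B$ contains the maximizer $f^*$ of $\mathcal R$, so inactive variables are discarded.

Suppose that functions $g_k$ of $x_{-j}$ satisfy $\mathcal R(g_k)\to\mathcal R(f^*)$. Along a subsequence, $q_x(g_k-f^*)\to q_x(0)$ almost everywhere. Each $q_x$ is continuous, vanishes at infinity and has a unique maximizer. Hence $g_k\to f^*$ almost everywhere, and $j\notin\mathcal S^*$. Every active variable therefore has a fixed positive risk gap, and is selected. □

Part (b) is pointwise. It gives no bound on false selections at a given sample size, and it uses the restriction $f^*\in\mathcal H_K$. We shall see that both limitations are intrinsic.

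### 2.2. Variable Selection with Error Control

Let $\mathcal N_j=\mathcal N_j(\mathcal Q)$ be the set of laws with conditional density $q_x(y-g(x_{-j}))$, where $g$ is measurable and $q_x\in\mathcal Q$. A test is a measurable function $\tau$ of the sample with values in $[0,1]$.

**Definition 1.** *At a law $\rho$, the variable $j$ is **invisible** if*
$$\mathbb E_\rho\tau\le\sup_{\nu\in\mathcal N_j}\mathbb E_\nu\tau\quad\text{for every }n\text{ and every test }\tau .$$
*It is **detectable** if some tests $\tau_n$ satisfy $\sup_{\nu\in\mathcal N_j}\mathbb E_\nu\tau_n\to0$ and $\mathbb E_\rho\tau_n\to1$. A **certificate** for $j$ is a bounded function $\Phi$ of one observation with $\mathbb E_\rho\Phi>\sup_{\nu\in\mathcal N_j}\mathbb E_\nu\Phi$.*

Thus a selector whose false selection probability never exceeds $\alpha$ selects an invisible variable with probability at most $\alpha$, however large $n$ is.

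We evaluate power at the laws $\rho_{f,q}$ under which $Y=f(X)+\epsilon$, with $f$ continuous and $\epsilon\sim q$ independent of $X$. The signal of variable $j$ is
$$\operatorname{osc}_jf=\max\{|f(x)-f(x')|:x_{-j}=x'_{-j}\}.$$
For $f\in C^1$ it is at most $\|\partial_jf\|_\infty$, with equality for a linear effect.

## 3. Selection Consistency and Detection Thresholds

The first lemma is a version of the hiding arguments in [10,11].

**Lemma 1.** *Let $\rho=\mathbb E_\omega\nu_\omega$ be a mixture of laws in $\mathcal N_j$. For every $m$ there is a random law $\nu\in\mathcal N_j$ with $\mathbb E\nu=\rho$ and $\mathrm{TV}(\mathbb E\nu^{\otimes n},\rho^{\otimes n})\le n^2/m$. In particular, $j$ is invisible at $\rho$.*

**Proof.** Cut $\mathcal X$ into $m$ slabs of equal probability along a coordinate other than $j$. Draw independent copies $\omega_1,\dots,\omega_m$ of $\omega$, and use the conditional density of $\nu_{\omega_k}$ on slab $k$. The resulting law belongs to $\mathcal N_j$. If the inputs fall in distinct slabs, then after averaging over the $\omega_k$ the outputs are independent with the conditional densities of $\rho$. Two inputs share a slab with probability at most $n^2/m$. □

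The classical criterion of Le Cam and Kraft [13] involves the convex hull of the $n$-sample laws. Here one observation decides the matter.

**Theorem 1.** *Let $\mathcal Q$ be any noise class and $\rho$ any law with a conditional density.*

*(a) If $j$ has a certificate at $\rho$, it is detectable. Otherwise it is invisible.*

*(b) Invisibility persists if $\mathcal N_j$ is restricted in the following two ways: $g$ lies in a given class that is dense in probability, and $q_x$ takes finitely many values in a given $L^1$-dense subset of $\mathcal Q$.*

**Proof.** (a) Given a certificate, threshold its sample mean and apply Hoeffding's inequality. If there is none, the Hahn–Banach theorem places $\rho$ in the closed convex hull of $\mathcal N_j$ in $L^1(\rho_{\mathcal X}\otimes dy)$. For each test, $\rho\mapsto\mathbb E_\rho\tau$ is $L^1$-continuous, so invisibility is preserved under $L^1$ limits. Now apply Lemma 1.

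(b) The measurable map $x\mapsto q_x\in L^1$ is a limit in probability of simple maps into the dense subset, and translation is continuous in $L^1$. The restricted class is therefore dense in $\mathcal N_j$, and the supremum in Definition 1 is unchanged. □

By (b), it does not help to assume that $g$ is a polynomial or lies in a dense RKHS, as long as no numerical bound on its degree or norm is given. The next lemma reduces the problem to the real line.

**Lemma 2.** *(a) Suppose there are a random element $\omega$, a shift $t(\omega)$ and jointly measurable densities $q_{c,\omega}\in\mathcal Q$ such that*

$$q(\cdot-c)=\mathbb E_\omega\,q_{c,\omega}\big(\cdot-t(\omega)\big)\qquad\text{for all }c\in[0,\theta].\tag{3}$$

*If $\operatorname{osc}_jf\le\theta$, then $\rho_{f,q}$ is a mixture of laws in $\mathcal N_j$, so $j$ is invisible.*

*(b) Suppose there are bounded functions $\psi_0,\psi_1$ and a number $b$ such that, for all $q_0,q_1\in\mathcal Q$ and $t\in\mathbb R$,*

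$$\int\psi_0\,q_0(\cdot-t)+\int\psi_1\,q_1(\cdot-t)\ \le\ b\ <\ \int\psi_0\,q+\int\psi_1\,q(\cdot-\theta).\tag{4}$$

*If $\operatorname{osc}_jf\ge\theta$, then $j$ is detectable at $\rho_{f,q}$.*

**Proof.** (a) Put $\underline f(x_{-j})=\min_{x_j}f(x)$ and $c(x)=f(x)-\underline f(x_{-j})$. Let $\nu_\omega$ have regression function $\underline f+t(\omega)$ and noise $q_{c(x),\omega}$.

(b) Choose $x^0,x^1$ differing only in coordinate $j$, with $f(x^1)-f(x^0)=\theta$. Take small neighborhoods $A_i\times B$ of $x^i$, where $A_i$ refers to coordinate $j$. Shrink $B$ to a set of positive probability on which both $\rho_{\mathcal X}(A_i\mid x_{-j})$ are bounded away from zero. Set
$$\Phi=\mathbf 1_B(x_{-j})\Big[\sum_{i=0}^1\frac{\mathbf 1_{A_i}(x_j)}{\rho_{\mathcal X}(A_i\mid x_{-j})}\,\psi_i\big(y-f(x^0)\big)-b\Big].$$
Conditioning on $x_{-j}$, the first inequality in (4) gives $\mathbb E_\nu\Phi\le0$ on $\mathcal N_j$. The second, with continuity of $f$ and of translation in $L^1$, gives a positive expectation at $\rho_{f,q}$. □

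For the mean, every effect is detectable. Let $\mathcal Q_{\rm mean}$ consist of the densities with mean zero and $\int|y|^{3/2}q\le M$. Take $\psi_1=-\psi_0=A\tanh(\cdot/A)$. Since
$$|\psi_1(t+y)-\psi_1(t)-\psi_1'(t)y|\le\min\{y^2/A,\,2|y|\}\le2|y|^{3/2}A^{-1/2},$$
the left side of (4) is $O(A^{-1/2})$. The right side tends to $\theta$ as $A\to\infty$.

We now show that no other target behaves in this way. Let $\mathcal D$ be the set of continuous densities that are $O(e^{-a|y|})$ for some $a>0$. A functional $T:\mathcal D\to\mathbb R$ is translation equivariant if $T(q(\cdot-t))=T(q)+t$. Put $\mathcal Q_T=\{q:T(q)=0\}$. Examples include quantiles, trimmed means, Huber's functional, the mode and the maximum correntropy location at any fixed bandwidth, with ties resolved by taking the smallest value.

**Theorem 2.** *For a translation-equivariant $T:\mathcal D\to\mathbb R$, the following are equivalent.*

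*(i) Some selector satisfies $\mathrm{Prob}\{\hat{\mathcal S}=\mathcal S^*\}\to1$ at every law (1) with noise class $\mathcal Q_T$ and $\mathbb EY^2<\infty$.*

*(ii) $T$ is the mean plus a constant.*

*If (ii) fails, there are $q,q_0,q_1\in\mathcal Q_T$ and $\theta>0$ such that every variable with $\operatorname{osc}_jf\le\theta$ is invisible at $\rho_{f,q}$, even for the noise class $\{q_0,q_1\}$.*

*If, in addition, $T$ always lies in the convex hull of the support, then every Student density $q$ also has such a $\theta>0$ for the class $\mathcal Q_T$.*

**Proof.** *Step 1: (ii) implies (i).* Enumerate the rational boxes as $R_1,R_2,\dots$, and put $a_{jk}=\mathbf 1_{R_k}-\mathbb E[\mathbf 1_{R_k}\mid X_{-j}]$. Then
$$\mathbb E[a_{jk}Y]=\mathbb E\big[\mathbf 1_{R_k}(f^*-\mathbb E[f^*\mid X_{-j}])\big]$$
vanishes for all $k$ exactly when $j\notin\mathcal S^*$. Select $j$ if $\max_{k\le\log n}|n^{-1}\sum_ia_{jk}(x_i)y_i|>n^{-1/4}$. Chebyshev's inequality gives consistency.

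*Step 2: a perturbation that moves the mean but not $T$.* Assume that (ii) fails, and write $\mu$ for the mean. If $T(Q*\gamma)=T(\gamma)+\mu(Q)$ for all $Q,\gamma\in\mathcal D$, then exchanging $Q$ and $\gamma$ shows that $T-\mu$ is constant. So this identity fails for some pair. After translating both densities, we have
$$T(\gamma)=T(Q*\gamma)=0,\qquad\mu(Q)\ne0 .$$

*Step 3: a renewal equation.* Let $\delta$ be the point mass at zero, and put
$$H(y)=\mathbf 1_{\{y\ge0\}}-\int_{-\infty}^yQ,\qquad A=\delta-Q+H .$$
Note that $H'=\delta-Q$. With $\tilde Q(\zeta)=\int e^{-\zeta y}Q(y)\,dy$, we have
$$\tilde A(\zeta)=(1+\zeta)\,\frac{1-\tilde Q(\zeta)}\zeta$$
in a strip around the imaginary axis. There is no zero on that axis, because $\tilde A(0)=\mu(Q)$ and $|\tilde Q(i\xi)|<1$ for $\xi\ne0$. By the Riemann–Lebesgue lemma, $\tilde A\to1$ uniformly in the strip as $|\operatorname{Im}\zeta|\to\infty$. Hence $\tilde A$ has no zero in $|\operatorname{Re}\zeta|\le a$, for some small $a>0$.

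The weighted Wiener lemma [14] states that if $k\in L^1(e^{a|y|}dy)$ and $1+\tilde k$ has no zero in this strip, then $\delta+k$ has a convolution inverse of the same form. Let $\kappa$ be the inverse of $A$.

Take a positive density $u$ satisfying

$$|u'|\le Cu,\qquad u(y+x)\le Ce^{a|x|}u(y).\tag{5}$$

Both $u\propto1/\cosh(ay)$ and all Student densities qualify. For $0\le c\le1$ put $b_c=\mathbf 1_{[0,c]}*u$, so that $b_c'=u-u(\cdot-c)$, and set $w_c=\kappa*(b_c+b_c')$. Since $(\delta-Q)*b_c=H*b_c'$,

$$(\delta-Q)*w_c=\kappa*A*b_c'=u-u(\cdot-c).\tag{6}$$

By (5), there are constants with $Q*u\le C_2u$ and $|w_c|\le C_3c\,u$.

*Step 4: the representation (3).* Put
$$\eta=\frac1{1+C_2},\qquad\theta=\min\{1,\eta/C_3\},\qquad h=u+\eta(\delta-Q)*u .$$
Then $h$ is a density with $h\ge2\eta u$. For $c\le\theta$, the function $\lambda_c=(\eta u+w_c)/h$ takes values in $[0,1]$. By (6),

$$(1-\lambda_c)h+Q*(\lambda_ch)=h-(\delta-Q)*(\eta u+w_c)=u(\cdot-c).\tag{7}$$

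Let $\omega=(t,V)$, where $t\sim h$ and $V$ is independent and uniform on $(0,1)$. Set $q_{c,\omega}=Q*\gamma$ if $V\le\lambda_c(t)$, and $q_{c,\omega}=\gamma$ otherwise. Convolving (7) with $\gamma$ gives (3) for $q=u*\gamma$. Choose $u\propto1/\cosh(ay)$, so that $q\in\mathcal D$, and translate $q$ and $t$ together to make $T(q)=0$. Lemma 2(a) gives the claimed invisibility.

Under the additional hypothesis, $\mathcal Q_T$ contains densities $\gamma_k$ supported in $[-1/k,1/k]$. It also contains some $Q$ with $\mu(Q)\ne0$. Obtain (7) with this $Q$ and a Student density $u$, and use the noises $Q$ and $\gamma_k$ in place of $Q*\gamma$ and $\gamma$. The resulting mixtures
$$\gamma_k*\big((1-\lambda_c)h\big)+Q*(\lambda_ch)$$
converge to $u(\cdot-c)$ in $L^1$. Invisibility passes to the limit.

*Step 5: (i) fails.* We use an alternating construction of the kind familiar from discernibility theory [15]. Suppose that a consistent selector exists. Let $\rho=\rho_{f,q}$ with $f=\theta x_1$ and $q\in\mathcal Q_T$ from Step 4. Start with the pure-noise law $N_0=\rho_{0,\gamma}$ and $n_0=1$.

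Given $N_{k-1}\in\mathcal N_1$ and $n_{k-1}$, choose a slab $B_k$ in the coordinate $x_2$, disjoint from the earlier slabs, with
$$0<\rho_{\mathcal X}(B_k)\le2^{-k}/(4n_{k-1}).$$
Let $P_k$ have the conditional density of $\rho$ on $B_k$ and that of $N_{k-1}$ elsewhere. Variable 1 is active under $P_k$. So at some sample size $n_k>n_{k-1}$ it is missed with probability less than $1/16$.

The law $P_k$ is a mixture of laws in $\mathcal N_1$ that agree with $N_{k-1}$ outside $B_k$. Apply the construction of Lemma 1 with $m=16n_k^2$. The expected probability of missing variable 1 is then less than $1/8$. By two applications of Markov's inequality, some realization $N_k\in\mathcal N_1$ satisfies
$$N_k^{\otimes n_k}\{1\in\hat{\mathcal S}\}>\tfrac34,\qquad\mathbb E_{N_k}[Y^2\mathbf 1_{B_k}]\le2\,\mathbb E_\rho[Y^2\mathbf 1_{B_k}].$$

Let $N$ agree with $N_k$ on each $B_k$ and with $N_0$ elsewhere. Then $N\in\mathcal N_1$, $\mathbb E_NY^2<\infty$ and $\mathrm{TV}(N,N_k)\le1/(4n_k)$. Under $N$, the inactive variable 1 is selected with probability at least $1/2$ at every sample size $n_k$. This contradicts consistency. □

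Theorem 2 recalls the Kolmogorov–Nagumo–de Finetti characterization of quasi-arithmetic means by their behavior under mixing [16]. Here the characterizing property is statistical. Steps 3 and 4 also show that the obstruction appears already for linear effects with independent noise.

We next compute the threshold for the mode. A shape condition is necessary. Smooth densities with a unique global mode at zero are $L^1$-dense among all densities, so by Theorem 1(b) every variable is invisible for that class. We therefore use
$$\mathcal Q_{\rm mode}=\{q:\ q\text{ is nondecreasing on }(-\infty,0)\text{ and nonincreasing on }(0,\infty)\}.$$
Again by Theorem 1(b), nothing changes if we keep only its smooth members with a unique mode.

For $q\in\mathcal Q_{\rm mode}$ and $0<w<1$, let $v(w)$ be the level whose excess mass [17] is $w$, that is, $\int(q-v(w))_+=w$. Write the closure of $\{q>v(w)\}$ as $I_w=[-l(w),r(w)]$, and put $L=l+r$. The functions $l$ and $r$ are nonnegative and nondecreasing. Since $dw=-L\,dv$, the layer-cake formula reads

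$$q=\int_0^1\frac{\mathbf 1_{I_w}}{L(w)}\,dw.\tag{8}$$

**Assumption 1.** *The density $q$ belongs to $\mathcal Q_{\rm mode}$, the functions $l,r$ are continuous, and $L(w)/w$ is nonincreasing on $(0,1/2]$.*

**Lemma 3.** *Every log-concave density with a mode at zero satisfies Assumption 1.*

**Proof.** Parametrize the levels by $s=\log(\sup q/v)$. Then $l,r,L$ are concave in $s$, hence continuous. With $k=L'(s)/L(s)$, the derivative of $\log(L/w)$ in $s$ is $k-vL/w$ almost everywhere. We must show that $kw\le vL$ when $w\le1/2$.

Concavity gives $L(s+x)\le L(s)(1+kx)$. If $k\le3/5$, then
$$kw\le k(1-w)=kv\int_0^\infty L(s+x)e^{-x}dx\le k(1+k)\,vL\le vL .$$
Otherwise $a=1/k<5/3$, and
$$kw=kv\int_0^sL(s-x)e^x\,dx\le vL\,\frac{e^a-1-a}{a^2}\le vL,$$
because the last fraction increases in $a$ and is below $0.95$ at $a=5/3$. □

**Theorem 3.** *Let $q$ satisfy Assumption 1, and put*

$$\theta_{\rm mode}(q)=\inf_{0<w<1}\{r(w)+l(1-w)\}.\tag{9}$$

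*For the class $\mathcal Q_{\rm mode}$, variable $j$ is detectable at $\rho_{f,q}$ if $\operatorname{osc}_jf>\theta_{\rm mode}(q)$, and invisible otherwise.*

**Proof.** *Detection.* Let $\theta=\operatorname{osc}_jf>\theta_{\rm mode}(q)$. By continuity, there are $w,w'\in(0,1)$ with $w+w'>1$ and
$$2\eta:=\theta-r(w)-l(w')>0 .$$
Put $a=r(w)+\eta$ and

$$\psi_0=\mathbf 1_{I_w}-\frac{L(w)}\eta\mathbf 1_{(a-\eta,a)},\qquad\psi_1=\mathbf 1_{\theta+I_{w'}}-\frac{L(w')}\eta\mathbf 1_{(a,a+\eta)}.\tag{10}$$

A unimodal density with a mode $t\ge a$ is nondecreasing to the left of $a$, so its integral against $\psi_0$ is at most zero. Likewise, a mode $t\le a$ makes the integral against $\psi_1$ at most zero. Both functions are at most one, so the first inequality in (4) holds with $b=1$.

Since $q\le v(w)$ outside $I_w$, we have $\int\psi_0q\ge w$. Similarly, $\int\psi_1q(\cdot-\theta)\ge w'$. Lemma 2(b) applies.

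*Invisibility.* Let $\theta=\theta_{\rm mode}(q)$. We first construct a continuous nondecreasing function $t$ on $(0,1)$ with

$$\theta-l(1-u)\le t(u)\le r(u),\qquad t(u+w)-t(u)\le L(w)\tag{11}$$

whenever $0<u<u+w<1$. Define
$$t(u)=\begin{cases}r(u),&u\le1/2,\\ \max\{r(1/2),\ \theta-l(1-u)\},&u\ge1/2.\end{cases}$$
Continuity and the first part of (11) follow from (9).

Assumption 1 gives $L(b)-L(a)\le L(b-a)$ for $0<a<b\le1/2$. Increments of $l$ and $r$ are bounded by those of $L$. This proves the second part of (11) when $u$ and $u+w$ lie on the same side of $1/2$. Otherwise put $a=\min\{u,1-u-w\}$, so that $1/2-a\le w$. Then
$$t(u+w)-t(u)\le r(\tfrac12)-r(u)+l(\tfrac12)-l(1-u-w)\le L(\tfrac12)-L(a)\le L(w).$$

Let $U$ be uniform on $(0,1)$. We claim that

$$\mathrm{Prob}\{t(U)\in c+I_w\}\ge w\qquad(0\le c\le\theta,\ 0<w<1).\tag{12}$$

Put $u_0=\mathrm{Prob}\{t(U)<c-l(w)\}$. By (11), $t(1-w)\ge c-l(w)$, so $u_0\le1-w$. If $u_0=0$, then $c-l(w)\le t\le r(w)\le c+r(w)$ on $(0,w)$. If $u_0>0$, then $t(u_0)=c-l(w)$, and the increment bound keeps $t$ in $c+I_w$ on $(u_0,u_0+w)$. This proves (12).

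Let $\xi_c=\inf\{w:t(U)\in c+I_w\}$, with distribution function $F_c$. By (12), $F_c(w)\ge w$. For an independent uniform variable $V$, put
$$W_c=(1-V)F_c(\xi_c-)+VF_c(\xi_c).$$
Then $W_c$ is uniform and $W_c\ge\xi_c$. Almost surely, therefore, the interval $c+I_{W_c}-t(U)$ contains zero.

Take $\omega=(U,V)$, and let $q_{c,\omega}\in\mathcal Q_{\rm mode}$ be the uniform density on this interval. On the exceptional null set use any fixed member of $\mathcal Q_{\rm mode}$. By (8), these densities satisfy (3), and Lemma 2(a) completes the proof. □

The next result ties the threshold to robustness itself. For unimodal $q$, put $\Lambda_q(\theta)=\sup_a\int_a^{a+\theta}q$. Let $\theta_{\rm med}(q)$ be the length of the shortest interval of probability $1/2$.

**Theorem 4.** *Let $q$ be unimodal.*

*(a) Let $T$ be a Borel functional on all densities, equivariant under translations and positive scalings. Suppose that, for some $\varepsilon\in(0,1)$ and some bounded, compactly supported density $\gamma$,*

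$$B=\sup_G\big|T\big((1-\varepsilon)\gamma+\varepsilon G\big)\big|<\infty,\tag{13}$$

*where $G$ ranges over all densities. For the class $\mathcal Q_T$, variable $j$ is invisible at $\rho_{f,q}$ whenever $\Lambda_q(\operatorname{osc}_jf)\le\varepsilon$.*

*(b) For the class of densities with median zero, $j$ is detectable at $\rho_{f,q}$ if $\operatorname{osc}_jf>\theta_{\rm med}(q)$, and invisible otherwise. No functional as in (a) that satisfies (13) for all $\varepsilon<1/2$ detects a variable with $\operatorname{osc}_jf\le\theta_{\rm med}(q)$.*

**Proof.** The level sets of $q$ are nested intervals, so

$$\Lambda_q(\theta)=\int_0^\infty\min\{|\{q>v\}|,\theta\}\,dv=1-\int\min\{q,\,q(\cdot-\theta)\}.\tag{14}$$

(a) Let $\theta=\operatorname{osc}_jf$. Unimodality gives $q(\cdot-c)\ge\min\{q,q(\cdot-\theta)\}$ almost everywhere for $0\le c\le\theta$. By (14), we may write
$$q(\cdot-c)=(1-\varepsilon)h+\varepsilon G_c$$
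with densities $h$ and $G_c$, where $h$ does not depend on $c$.

We use the exact-fit argument of robust statistics [18]. Put $\gamma_\sigma=\sigma^{-1}\gamma(\cdot/\sigma)$ and
$$P_{c,t}=(1-\varepsilon)\gamma_\sigma(\cdot-t)+\varepsilon G_c .$$
By equivariance and (13), $\eta_{c,t}=T(P_{c,t})-t$ satisfies $|\eta_{c,t}|\le\sigma B$. With $\underline f$ and $c=c(x)$ as in Lemma 2, the conditional density $P_{c,t}(y-\underline f+\eta_{c,t})$ has location $\underline f+t$. It therefore defines a law $\nu_{t,\sigma}\in\mathcal N_j$.

Fix a bounded $\Phi$ and an input $x$. At every Lebesgue point $t$ of $\Phi(x,\underline f+\cdot)$, the conditional expectation of $\Phi$ under $\nu_{t,\sigma}$ tends, as $\sigma\to0$, to
$$(1-\varepsilon)\Phi(x,\underline f+t)+\varepsilon\int\Phi(x,\underline f+y)G_c(y)\,dy .$$
By dominated convergence, $\int\mathbb E_{\nu_{t,\sigma}}\Phi\;h(t)\,dt\to\mathbb E_{\rho_{f,q}}\Phi$. So there is no certificate, and Theorem 1 applies.

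(b) Let $\operatorname{osc}_jf\le\theta_{\rm med}(q)$. Apply (a) to $(1-1/k)f$ with a suitable $\varepsilon<1/2$, and let $k\to\infty$. This proves invisibility for all the stated functionals, including the median.

By (14), $\Lambda_q$ is concave and increases to one. So if $\theta=\operatorname{osc}_jf>\theta_{\rm med}(q)$, some $a$ has $\int_a^{a+\theta}q>1/2$. Then (4) holds with $\psi_0=\mathbf 1_{(-\infty,a+\theta]}$, $\psi_1=1-\psi_0$ and $b=3/2$. □

Lemma 1 uses null regression functions that oscillate rapidly. With a few more variables this is unnecessary. The next theorem works within a sparse Sobolev class of the type used in [4], with known constants.

**Theorem 5.** *Let $\rho_{\mathcal X}$ be uniform, let $q$ satisfy Assumption 1, and let $0<\theta<\theta_{\rm mode}(q)$. Put $\rho=\rho_{f,q}$ with $f=\theta x_1$. There is $C=C(q,\theta)$ such that, for all $n$, all $1\le s<p$ and every test $\tau$,*
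$$\mathbb E_\rho\tau\le\sup_\nu\mathbb E_\nu\tau+6n\,2^{-s/2}.$$
*The supremum is over those laws in $\mathcal N_1(\mathcal Q_{\rm mode})$ whose regression function $g$ is Lipschitz, depends on at most $s$ variables, and satisfies $\|g\|_\infty\le C$ and $\max_j\|\partial_jg\|_2\le C$.*

**Proof.** Let $t^*$ be the bounded monotone function constructed in Theorem 3, extended continuously by constants outside $(0,1)$. Put $\eta=(\theta_{\rm mode}(q)-\theta)/2$. Take a moving average of $t^*$ that is uniformly within $\eta$ of $t^*$, and subtract $\eta$. The resulting function $t$ is bounded, nondecreasing and Lipschitz, and it satisfies (11) for $\theta$. The rest of that proof then gives (3) with $\omega=(U,V)$.

Write $z=(x_2,\dots,x_{s+1})$ and $N=2^s-1$. With independent standard normal coefficients, define
$$G(z)=N^{-1/2}\sum_{k\in\{0,1\}^s\setminus\{0\}}\big(a_k\cos2\pi\langle k,z\rangle+b_k\sin2\pi\langle k,z\rangle\big).$$
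Obtain $U(z)$ and $V(z)$ by applying the normal distribution function to $G$ and to an independent copy. Let $\nu$ have regression function $g=t(U(z))$ and noise $q_{\theta x_1,(U(z),V(z))}$.

By Parseval's identity, $\|\partial_jG\|_2^2\le2\pi^2N^{-1}\sum_k(a_k^2+b_k^2)$ for all $j$. By Chebyshev's inequality, this bound is at most $8\pi^2$ with probability at least $1-1/N$. On that event $\nu$ lies in the stated class.

Given the inputs, $(G(z_i))_{i\le n}$ has law $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Orthogonality of the cosines gives $\mathbb E\Sigma_{ii'}^2=1/(2N)$ for $i\ne i'$. Also,
$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)\le2\|\Sigma-I\|_F .$$
This is trivial if $\|\Sigma-I\|_F\ge1/2$. Otherwise it follows from Pinsker's inequality and $\lambda-\log(1+\lambda)\le\lambda^2$ for $|\lambda|\le1/2$.

If $\Sigma$ is replaced by $I$ for both fields, then by (3) the sample has law $\rho^{\otimes n}$. The total error is at most $4n/\sqrt{2N}+1/N\le6n2^{-s/2}$. □

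Thus allowing $s=\lceil3\log_2n\rceil$ active variables under the null hypothesis already hides the linear effect, up to an error $6n^{-1/2}$.

## 4. Selection Algorithm

A single selector attains the boundary of Theorem 1 without knowing $f^*$ or the noise densities. Put
$$\mathcal C_j=\Big\{\Phi:\|\Phi\|_\infty\le1,\ \sup_{\nu\in\mathcal N_j}\mathbb E_\nu\Phi\le0\Big\}.$$
The unit ball of $L^\infty(\rho_{\mathcal X}\otimes dy)$ is weak* compact and metrizable. Hence $\mathcal C_j$ has a weak* dense sequence $\Phi_{j1},\Phi_{j2},\dots$.

**Algorithm 1: Selection by certificates**

1. **Input:** the sample and a level $\alpha\in(0,1)$.
2. Compute $\bar\Phi_{jk}=n^{-1}\sum_i\Phi_{jk}(x_i,y_i)$ for $j\le p$ and $k\le n$.
3. **Output:** the set $\hat{\mathcal S}$ of those $j$ for which $\bar\Phi_{jk}>\sqrt{2\log(2^kp/\alpha)/n}$ for some $k$.

**Corollary 1.** *At every law and every sample size, Algorithm 1 selects an inactive variable with probability at most $\alpha$. With $\alpha=1/n$, it outputs exactly the detectable variables with probability tending to one.*

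**Proof.** Inactive variables are invisible, and an invisible variable has $\mathbb E_\rho\Phi_{jk}\le0$ for all $k$. By Hoeffding's inequality, some invisible variable is selected with probability at most $\sum_{j,k}\alpha/(2^kp)\le\alpha$. If $j$ is detectable, centering and rescaling a certificate gives $\Phi\in\mathcal C_j$ with $\mathbb E_\rho\Phi>0$. By density, some $\Phi_{jk}$ also has positive mean, and the law of large numbers applies. □

Algorithm 1 establishes attainability, and we make no claim about its computational cost. For the mode, (10) gives explicit certificates that only count observations in four intervals.

## 5. Assessments on Standard Noise Distributions

We evaluate the thresholds for the Gaussian, Student and exponential noise families used in the experiments of [1]. For symmetric, strictly unimodal $q$, we have $l=r=F^{-1}$, where $F(a)=\int_{-a}^a(q-q(a))$.

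**Example 1 (Gaussian noise).** Here $F$ is the distribution function of $\chi_3$. Let $m$ be its median. We follow van Zwet's sign-change argument [19]. For $0<x<m$,
$$\log\frac{F'(m+x)}{F'(m-x)}=2\log\frac{m+x}{m-x}-2mx$$
is convex and vanishes at zero. So the derivative of $F(m+x)+F(m-x)$ changes sign at most once on $(0,\infty)$, from negative to positive. This sum equals one at zero and at infinity, and hence never exceeds one. The infimum in (9) is therefore $2m=3.076\ldots$

**Example 2 (Student noise $t(2)$).** Here $F(a)=a^3(2+a^2)^{-3/2}$, with median $m=1.845\ldots$ Since $F(a)/a$ increases on $(0,2]$, Assumption 1 holds. Moreover,
$$r'(w)\propto\frac{h(w)}{(w(1-w))^{2/3}},\qquad h(w)=\frac{(1-w)^{2/3}}{(1-w^{2/3})^{3/2}},$$
and $h$ is increasing. Thus $r'(w)\le r'(1-w)$ for $w\le1/2$, and the infimum in (9) is again $2m$.

**Example 3 (Exponential noise, including $\chi^2(2)$).** Here $l\equiv0$ and $r(0+)=0$, so $\theta_{\rm mode}=0$.

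**Table 2.** Detection thresholds. A variable is detectable exactly when $\operatorname{osc}_jf$ exceeds the threshold, shown here to three decimals.

| Noise | Mean | Median | Mode |
|---|---|---|---|
| $\mathcal N(0,1)$ | 0 | 1.349 | 3.076 |
| $t(2)$ | 0 | 1.633 | 3.690 |
| $\chi^2(2)$ | 0 | 1.386 | 0 |

Neither robust target dominates the other. The median is better for the two symmetric noises, while the mode detects every effect under exponential noise. This does not conflict with Theorem 4, because $\mathcal Q_{\rm mode}$ excludes the multimodal contaminations used there.

## 6. Conclusions

When the noise may depend on the inputs, the mean is the only location functional that supports consistent variable selection with an unrestricted regression function. For the mode, an RKHS assumption restores pointwise consistency without self-calibration. Error control nevertheless imposes the signal threshold (9), which does not decrease with the sample size.

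To detect smaller effects with a guarantee, a robust method must use further information. Examples are noise that is independent of the inputs, or a known complexity bound that excludes the functions in Theorem 5. The exact modal threshold outside Assumption 1, and the best threshold at breakdown points below $1/2$, remain open.
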